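# Scalable Space Decomposition for Convex Optimization by Nonlinear Spectral Coarse Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce a two-level space decomposition method for minimizing a sum of $m$ finite convex functions, each depending on its own group of variables, when the sum has bounded level sets. Each subspace selects its coarse vectors from local data, and each iteration minimizes the objective exactly over the resulting coarse space. The method converges globally at a prescribed linear rate that is *independent of the number of subspaces* when their overlap is uniformly bounded. Neither smoothness nor strong convexity is needed for this.

The coarse space is small whenever the local Hessians have few outlying eigenvalues. Suppose that, at every point, each local Hessian has at most $r_-$ eigenvalues below $\mu$ and at most $r_+$ above $L$, relative to a fixed local model. These eigenvalues may have any size, and their eigenvectors may vary arbitrarily. Then $K=\mathcal O\big(\sqrt{(r_-+1)(r_++1)L/\mu}\big)$ iterations halve a certified bound on the error, using $\mathcal O((r_-+r_+)\log (2mK))$ coarse vectors per subspace. This extends the theory of spectral coarse spaces from linear systems to convex optimization.

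The order of $K$ is optimal among local methods that use small coarse spaces and respect the symmetries of their data. In contrast, coarse spaces computed from the Hessians at the iterates can need $m/2$ iterations to halve the error. Our bounds concern iterations and coarse dimensions, not the arithmetic cost of the local and coarse subproblems.

**Keywords:** Space decomposition, coarse space, GenEO, partial separability, scalability, worst-case complexity

## 1 Introduction

We study the partially separable problem [5]

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m f^i(x^i), \tag{1.1}$$

where each $f^i$ is convex and $x^i$ collects the entries of $x$ indexed by a set $X^i\subset\{1,\dots,n\}$. A space decomposition method works on the $m$ groups in parallel. It is *scalable* if its iteration count stays bounded as $m$ grows. Information passes only between neighboring groups, so scalability generally requires a small global problem, posed on a *coarse space*.

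### 1.1 Coarse spaces in nonlinear optimization

Gratton, Vicente, and Zhang [4] brought Schwarz methods with coarse space correction to optimization problems that have no PDE background. Coarse spaces greatly improved scalability in their experiments, but their complexity bounds show no benefit from the coarse level. They leave the theoretical explanation open and point out the difficulty of designing coarse spaces [4, Subsection 5.7]. We address both issues for convex problems.

For linear systems these issues are well understood. Spectral coarse spaces, notably GenEO, collect the outlying eigenvectors of local eigenproblems and guarantee a prescribed condition number for every $m$ [3, 19]. The closest linear relative of our construction is the two-sided version of Haferssas, Jolivet, and Nataf [7].

For convex problems, Tai and Xu [21] and Park [14, 15] derive rates from a stable decomposition hypothesis, which is then verified for particular PDEs and coarse spaces. Nonlinear solvers also use spectral coarse spaces successfully, typically computing them from linearizations [8, 9, 22]. We know of no earlier construction of small coarse spaces with an $m$-independent global rate when the outlying eigenvectors depend on the point. Pointwise spectral assumptions have been used in the full space by Liu et al. [10] and by Doikov, Stich, and Jaggi [2]. Their nonquadratic results also require a bound on the variation of the Hessian.

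### 1.2 Replacing eigenvectors by approximate subdifferentials

The Hessian at an iterate does not reveal directions that become flat or stiff a short distance away. This can destroy scalability (Proposition 5.1). We therefore use the long directions of the approximate subdifferentials of $f^i$ and of its conjugate. Two facts make this work.

First, a pointwise bound on the *number* of outlying eigenvalues forces each of these sets to lie close to one low-dimensional affine space, however the eigenvectors rotate. Second, averaging the local subgradients over several iterations locates the whole current level set of $f$ inside such sets. About $\log m$ scales per subspace then account for every way in which the error can be distributed among the subspaces.

The acceleration uses the subspace technique of Nemirovski [12], known also through SESOP [11].

### 1.3 Organization of the paper and main results

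Section 2 presents the framework. Section 3 proves its rate for convex problems with bounded level sets (Theorem 3.1). Section 4 constructs the coarse spaces and bounds their dimension under the spectral assumption, giving the main result (Theorem 4.1). Section 5 shows that Hessian-based coarse spaces can fail, proves a matching lower bound for symmetric local methods (Theorem 5.1), and shows that our coarse space conditions can force the factor $\log m$. Section 6 discusses limitations. Three technical proofs are in the appendices.

### Notation

Superscripts index subspaces, and subscripts usually count iterations. We write $\|\cdot\|$ for the Euclidean norm, $f_{\inf}=\inf f$, $\mathcal L(x)=\{y:f(y)\le f(x)\}$, and $a_+=\max\{a,0\}$. The convex conjugate of $\varphi$ is $\varphi^*$.

## 2 A two-level framework

### 2.1 The decomposition

**Assumption 2.1.** *Each $f^i:\mathbb R^{N^i}\to\mathbb R$ is convex, where $N^i=|X^i|$. The sets $X^i$ cover $\{1,\dots,n\}$, and $\mathcal L(x_0)$ is bounded.*

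Let $U^i\in\mathbb R^{n\times N^i}$ be extension by zero, so that $x^i=[U^i]^{\mathsf T}x$. As in [4], let $W^i=U^iD^i$, where the nonnegative diagonal weights $D^i$ satisfy

$$\sum_{i=1}^m W^i[U^i]^{\mathsf T}=I. \tag{2.1}$$

Each subspace has a fixed positive definite model Hessian $B^i$. Put

$$\|y\|_i^2=y^{\mathsf T}B^iy,\qquad \|q\|_{i*}^2=q^{\mathsf T}[B^i]^{-1}q,\qquad P=\sum_{i=1}^m W^i[B^i]^{-1}[W^i]^{\mathsf T},$$

and $\|g\|_P^2=g^{\mathsf T}Pg$. The distances in the two local norms are $\operatorname{dist}_i$ and $\operatorname{dist}_{i*}$. Let $\omega$ be a constant such that

$$\sum_{i=1}^m\Big\|[U^i]^{\mathsf T}\sum_{j=1}^mW^jd^j\Big\|_i^2\le\omega\sum_{j=1}^m\|d^j\|_j^2\quad\text{for all } d^1,\dots,d^m. \tag{2.2}$$

This constant measures only the overlap. If each $X^i$ meets at most $\nu$ of the sets, and $\|[U^i]^{\mathsf T}W^jd\|_i^2\le c\|d\|_j^2$ always holds, then Cauchy–Schwarz allows $\omega=c\nu^2$. If $B^i=I$ and each variable has equal weights in the groups containing it, then $\omega=1$, because averaging is an orthogonal projection.

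### 2.2 Conditions on the coarse spaces

Define the local Fenchel gap

$$\Gamma^i(y,q)=f^i(y)+[f^i]^*(q)-q^{\mathsf T}y\in[0,\infty].$$

If $q\in\partial f^i(y')$, then

$$\Gamma^i(y,q)=f^i(y)-f^i(y')-q^{\mathsf T}(y-y'). \tag{2.3}$$

The user chooses thresholds $\alpha,\beta>0$, which determine

$$K=\big\lceil 5\sqrt{\omega\alpha\beta}\,\big\rceil. \tag{2.4}$$

**Definition 2.1.** A subspace $V\subset\mathbb R^{N^i}$ is a *soft coarse space* at $(x^i,p^i,t)$ if

$$\operatorname{dist}_i(y-x^i,V)^2\le\alpha\Big[\Gamma^i(y,p^i)+\Gamma^i(x^i,p^i)+\frac tm\Big]\quad\text{whenever }\Gamma^i(y,p^i)\le t. \tag{2.5}$$

For $q^i\in\partial f^i(x^i)$, a subspace $Z\subset\mathbb R^{N^i}$ is a *stiff coarse space* at $(x^i,q^i,G)$ if

$$\operatorname{dist}_{i*}(q-q^i,Z)^2\le\beta\Big[\Gamma^i(x^i,q)+\frac G{mK}\Big]\quad\text{whenever }\Gamma^i(x^i,q)\le G. \tag{2.6}$$

Both conditions involve $f^i$ alone. The whole of $\mathbb R^{N^i}$ always satisfies them, and Section 4 finds small subspaces that do.

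### 2.3 The algorithm

---

**Algorithm 2.1** Space decomposition with nonlinear spectral coarse spaces

**Input:** $x_0$; $q_0^i\in\partial f^i(x_0^i)$ and $g_0=\sum_iU^iq_0^i$; $\alpha,\beta>0$; numbers $t_0\ge G_0>0$ with

$$G_0\ge f(x_0)-f_{\inf},\qquad t_0\ge\max_{y\in\mathcal L(x_0)}g_0^{\mathsf T}(x_0-y).$$

Set $p_0^i=q_0^i$. For each stage $\ell=0,1,2,\dots$, choose soft coarse spaces $V_\ell^i$ at $(x_{\ell K}^i,p_\ell^i,t_\ell)$, and perform the following steps for $k=\ell K,\dots,\ell K+K-1$.

1. **Decomposition.** For each $i$, choose a stiff coarse space $Z_k^i$ at $(x_k^i,q_k^i,G_\ell)$ and define
$$h_k^i(d)=d^{\mathsf T}[W^i]^{\mathsf T}g_k+\tfrac12d^{\mathsf T}B^id.$$

2. **Minimization.** For each $i$, calculate $d_k^i=\operatorname{argmin}h_k^i$.

3. **Synchronization.** Set $s_k=\sum_iW^id_k^i=-Pg_k$ and
$$\mathcal S_k=\operatorname{span}\Big\{s_k,\ x_k-x_{\ell K},\ \sum_{j=\ell K+1}^ks_j\Big\}+\sum_{i=1}^m\big(W^iV_\ell^i+PU^iZ_k^i\big).$$

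4. **Update.** Let $x_{k+1}$ minimize $f$ over $x_k+\mathcal S_k$. Choose $q_{k+1}^i\in\partial f^i(x_{k+1}^i)$ so that $g_{k+1}=\sum_iU^iq_{k+1}^i$ is orthogonal to $\mathcal S_k$.

At the end of the stage, set

$$p_{\ell+1}^i=\frac1K\sum_{k=\ell K+1}^{\ell K+K}q_k^i,\qquad t_{\ell+1}=\tfrac12\sqrt{t_\ell G_\ell},\qquad G_{\ell+1}=\min\{G_0,t_{\ell+1}\}.$$

---

The minimizer in the **Update** phase exists by Assumption 2.1. The subgradients exist by the optimality condition and the sum rule for finite convex functions [17]. In the differentiable case they are the local gradients.

The choice $G_0=t_0=\|g_0\|\operatorname{diam}\mathcal L(x_0)$ is valid unless $x_0$ is already optimal. If $f$ is quadratic, then $t_0=4G_0$ is valid for any valid $G_0$.

In the terminology of [4], the first three phases use a weighted form of the symmetric strategy RASH. Further directions, such as a Restricted Additive Schwarz step, may be added to $\mathcal S_k$ without affecting Section 3.

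## 3 Worst-case complexity

### 3.1 Certificates

Any $p=(p^1,\dots,p^m)$ with $[f^i]^*(p^i)<\infty$ defines an affine minorant of $f$, namely

$$a_p(y)=\sum_{i=1}^m\big([p^i]^{\mathsf T}y^i-[f^i]^*(p^i)\big)=f(y)-\sum_{i=1}^m\Gamma^i(y^i,p^i).$$

We call $(x,p,t)$ a *certificate* if $a_p(y)\ge f(x)-t$ for all $y\in\mathcal L(x)$. In that case,

$$f(x)-f_{\inf}\le t\qquad\text{and}\qquad\sum_{i=1}^m\Gamma^i(y^i,p^i)\le t\quad\text{for all }y\in\mathcal L(x). \tag{3.1}$$

The input of Algorithm 2.1 makes $(x_0,p_0,t_0)$ a certificate.

### 3.2 Two key facts

The stiff coarse spaces take the place of Lipschitz continuity of the gradient.

**Lemma 3.1** (Sufficient decrease). *Under Assumption 2.1, if iteration $k$ belongs to stage $\ell$ and $f(x_k)-f_{\inf}\le G_\ell$, then*

$$\|g_{k+1}\|_P^2\le\omega\beta\big[f(x_k)-f(x_{k+1})+G_\ell/K\big].$$

**Proof.** Since $g_{k+1}\perp x_{k+1}-x_k$, identity (2.3) gives

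$$\sum_i\Gamma^i(x_k^i,q_{k+1}^i)=f(x_k)-f(x_{k+1})\le G_\ell.$$

Every term is nonnegative, so (2.6) applies to each $q_{k+1}^i$. Hence there are $z^i\in Z_k^i$ such that $e^i=q_{k+1}^i-q_k^i-z^i$ satisfies

$$\sum_i\|e^i\|_{i*}^2\le\beta\big[f(x_k)-f(x_{k+1})+G_\ell/K\big]. \tag{3.2}$$

Let $u=Pg_{k+1}$. Both $Pg_k$ and $PU^iz^i$ lie in $\mathcal S_k$, so $u$ is orthogonal to $g_k$ and to every $U^iz^i$. Applying (2.2) with $d^j=[B^j]^{-1}[W^j]^{\mathsf T}g_{k+1}$ gives $\sum_i\|u^i\|_i^2\le\omega\|g_{k+1}\|_P^2$. Therefore

$$\|g_{k+1}\|_P^2=\sum_i[u^i]^{\mathsf T}e^i\le\sqrt\omega\,\|g_{k+1}\|_P\Big(\sum_i\|e^i\|_{i*}^2\Big)^{1/2},$$

and (3.2) completes the proof. □

The soft coarse spaces take the place of strong convexity.

**Lemma 3.2** (Propagation of certificates). *Under Assumption 2.1, $(x_{\ell K},p_\ell,t_\ell)$ is a certificate for every $\ell\ge0$.*

**Proof.** Assume the claim for a given $\ell$. Number the iterates of this stage $x_0,\dots,x_K$, and drop the index $\ell$. By (3.1) and the monotonicity of the objective values, $f(x_0)-f_{\inf}\le G$.

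The definition of $\mathcal S_k$ gives $g_{k+1}^{\mathsf T}P(g_1+\dots+g_k)=0$. For $\bar g=(g_1+\dots+g_K)/K$, Lemma 3.1 thus yields

$$\|\bar g\|_P^2=\frac1{K^2}\sum_{k=1}^K\|g_k\|_P^2\le\frac{2\omega\beta G}{K^2}. \tag{3.3}$$

Let $y\in\mathcal L(x_K)\subset\mathcal L(x_0)$. Apply (3.1) to $y$ and to $x_0$, and sum (2.5) over $i$. We obtain $v^i\in V^i$ with

$$\sum_i\|y^i-x_0^i-v^i\|_i^2\le3\alpha t.$$

Since $\bar g\perp W^iV^i$, it follows from (2.1), (3.3), and (2.4) that

$$|\bar g^{\mathsf T}(y-x_0)|=\Big|\sum_i\bar g^{\mathsf T}W^i(y^i-x_0^i-v^i)\Big|\le\frac{\sqrt{6\omega\alpha\beta\,tG}}K\le\tfrac12\sqrt{tG}.$$

Let $p_+$ be the average of $q_1,\dots,q_K$. The conjugates are convex, and $g_k\perp x_k-x_0$ for $k\ge1$. Hence

$$a_{p_+}(y)\ge\frac1K\sum_{k=1}^K\big[f(x_k)+g_k^{\mathsf T}(y-x_k)\big]\ge f(x_K)+\bar g^{\mathsf T}(y-x_0)\ge f(x_K)-\tfrac12\sqrt{tG}.$$

This is the claim for the next stage. □

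### 3.3 The rate

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 2.1 satisfies $f(x_{\ell K})-f_{\inf}\le t_\ell\le2^{-\ell}t_0$. Moreover, for $0<\epsilon\le G_0$, we have $f(x_k)-f_{\inf}\le\epsilon$ whenever*

$$k\ \ge\ K\left(\Big\lceil\log_2\frac{G_0}\epsilon\Big\rceil+\Big\lceil\log_2\log_2\frac{2t_0}{G_0}\Big\rceil\right). \tag{3.4}$$

**Proof.** The first statement follows from Lemma 3.2, (3.1), and $G_\ell\le t_\ell$.

Put $u_\ell=\log_2(t_\ell/G_0)$. As long as $u_\ell>0$, we have $u_{\ell+1}+2=(u_\ell+2)/2$. Thus $t_\ell\le G_0$ after at most $\lceil\log_2(1+u_0)\rceil$ stages. Every later stage halves $t_\ell$. □

A crude choice of $t_0$ therefore costs only a double logarithm.

## 4 Small coarse spaces

### 4.1 A canonical construction

Conditions (2.5) and (2.6) have the same form. Given a family $\mathcal C$ of pairs $(v,c)$ in a Euclidean space, with $c>0$, they ask for a subspace $V$ with $\operatorname{dist}(v,V)^2\le c$ for all $(v,c)\in\mathcal C$. In orthonormal coordinates, consider

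$$\min\big\{\|M\|_F:\ 0\preceq M\preceq I,\ \ v^{\mathsf T}(I-M)v\le c/2\ \text{ for all }(v,c)\in\mathcal C\big\}. \tag{4.1}$$

The feasible set is closed, convex, and contains $I$, so the solution $M$ is unique. The *canonical coarse space* is the span of the eigenvectors of $M$ with eigenvalues above $1/2$.

**Proposition 4.1** (Near-minimal dimension). *The canonical coarse space $V$ satisfies $\operatorname{dist}(v,V)^2\le c$ on $\mathcal C$. If a subspace $V'$ satisfies $\operatorname{dist}(v,V')^2\le c/2$ on $\mathcal C$, then $\dim V\le4\dim V'$.*

**Proof.** The matrix $I-M$ dominates half the orthogonal projector onto $V^\perp$, which gives the first claim. The orthogonal projector onto $V'$ is feasible in (4.1). Hence $\frac14\dim V\le\|M\|_F^2\le\dim V'$. □

**Remark 4.1.** Let $f^i$ be quadratic with Hessian $H$, and let $B^i=I$ and $p^i=\nabla f^i(x^i)$. By homogeneity, the constraints arising from (2.5) become $I-M\preceq cH$, with $c=\alpha(1+1/m)/4$. Thus $M$ is the positive part of $I-cH$, and $V$ is spanned by the eigenvectors of $H$ with eigenvalues below $1/(2c)$. We recover the usual spectral coarse space.

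### 4.2 Outlying eigenvalues and their consequences

Call a finite convex function *regular* if its gradient is locally Lipschitz continuous. Its Hessian then exists almost everywhere.

**Assumption 4.1** (Few local outliers). *There are $0<\mu\le L$ and integers $r_-,r_+\ge0$ with the following property. Each $f^i$ is a pointwise limit of regular convex functions $\varphi$ for which $[B^i]^{-1}\nabla^2\varphi(y)$ has, for almost every $y$, at most $r_-$ eigenvalues below $\mu$ and at most $r_+$ above $L$.*

A regular $f^i$ with these eigenvalue counts qualifies through the constant sequence. The limit serves to admit nonsmooth functions. The numbers $r_\pm$ are counted per subspace, so the total number of outliers may grow in proportion to $m$.

The next lemma turns this pointwise information into a single subspace. It is proved in Appendix A.

**Lemma 4.1** (Sublevel sets are thin). *Let $\varphi:\mathbb R^N\to\mathbb R$ be a pointwise limit of regular convex functions whose Hessians have, almost everywhere, at most $r$ eigenvalues below $\mu>0$. Suppose that $0\le\varphi\le s$ on a convex set $C$. Then there is a subspace $V$ with $\dim V\le2r$ and*

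$$\operatorname{dist}(y-y',V)^2\le384\,(r+1)\,s/\mu\quad\text{for all }y,y'\in C.$$

Its dual form is as follows.

**Lemma 4.2** (Approximate subdifferentials are thin). *Under Assumption 4.1, for every $i$, $y$, and $s>0$, there is a subspace $Z$ with $\dim Z\le2r_+$ and*

$$\operatorname{dist}_{i*}(q-q',Z)^2\le384\,(r_++1)\,Ls\quad\text{whenever }\Gamma^i(y,q)\le s\text{ and }\Gamma^i(y,q')\le s.$$

**Proof.** After an affine change of variables and the addition of a constant, we may assume $B^i=I$, $y=0$, and $f^i(0)=0$. For $\eta>0$, put $\psi_\eta=(f^i+\frac\eta2\|\cdot\|^2)^*$. Then $0\le\psi_\eta(q)\le\Gamma^i(0,q)$.

Let $\varphi$ be one of the regular functions approximating $f^i$. The map $\nabla\varphi+\eta I$ is a locally Lipschitz bijection with a Lipschitz inverse, and it sends null sets to null sets. Thus $(\varphi+\frac\eta2\|\cdot\|^2)^*$ is regular, and its Hessian is almost everywhere of the form $(\nabla^2\varphi+\eta I)^{-1}$. This matrix has at most $r_+$ eigenvalues below $1/(L+\eta)$.

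These conjugates converge pointwise to $\psi_\eta$. Indeed, the functions $\varphi$ converge locally uniformly [17, Theorem 10.8], and strong convexity keeps the maximizers that define the conjugates bounded.

Lemma 4.1, applied to $\psi_\eta$ on $\{q:\Gamma^i(0,q)\le s\}$, gives the claim with $L+\eta$ in place of $L$. Now let $\eta\to0$ along a sequence for which the orthogonal projectors onto the subspaces converge. □

### 4.3 Scalability

Define

$$\hat\kappa=(r_-+1)(r_++1)L/\mu.$$

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, run Algorithm 2.1 with the canonical coarse spaces and*

$$\alpha=1536\,(r_-+1)/\mu,\qquad\beta=1536\,(r_++1)L.$$

*Then Theorem 3.1 holds with $K=\lceil7680\sqrt{\omega\hat\kappa}\,\rceil$, and for all $i$, $\ell$, and $k$,*

$$\dim V_\ell^i\le8r_-\log_2(4m),\qquad\dim Z_k^i\le8r_+\log_2(4mK).$$

**Proof.** Only the dimensions need justification. Fix $i$ and a stage, with certificate $(x,p,t)$. For $j=0,\dots,\lceil\log_2m\rceil$, put

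$$\tau_j=2^jt/m,\qquad C_j=\{y:\Gamma^i(y,p^i)\le\tau_j\}.$$

The function $\Gamma^i(\cdot,p^i)$ is nonnegative and differs from $f^i$ by an affine function. Apply Lemma 4.1 to it on each $C_j$, in the norm $\|\cdot\|_i$. Let $V'$ be the sum of the resulting subspaces, so that $\dim V'\le2r_-\log_2(4m)$.

Suppose that $\Gamma^i(y,p^i)\le t$. By (3.1), also $\Gamma^i(x^i,p^i)\le t$. The first $C_j$ containing both $y$ and $x^i$ satisfies

$$\tau_j\le2\big[\Gamma^i(y,p^i)+\Gamma^i(x^i,p^i)+t/m\big].$$

Hence $V'$ satisfies (2.5) with $768(r_-+1)/\mu=\alpha/2$ in place of $\alpha$. Proposition 4.1 gives the first bound.

For the second bound, use Lemma 4.2 at $y=x_k^i$ with the levels $2^jG_\ell/(mK)$, where $0\le j\le\lceil\log_2(mK)\rceil$. Since $\Gamma^i(x_k^i,q_k^i)=0$, the same argument shows that the sum of these subspaces satisfies (2.6) with $\beta/2$. Proposition 4.1 applies again. □

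The constants have not been optimized. Neither $K$ nor the dimension bounds involve the subspace sizes, the magnitudes of the outliers, or any modulus of continuity of the Hessians.

### 4.4 Devising the coarse spaces

Problem (4.1) is local and convex, but it has infinitely many constraints. When structure is known, it can be avoided.

**Example 4.1** (Local nonlinear constraints). Let $B^i=I$ and $f^i=c_0+\Phi(c_1,\dots,c_r)$, where the $c_j$ are twice continuously differentiable with

$$\mu I\preceq\nabla^2c_0\preceq L_0I,\qquad0\preceq\nabla^2c_j\preceq L_1I\quad(j\ge1).$$

Let $\Phi$ be convex and nondecreasing, with subgradients of $1$-norm at most $\Lambda$. Exact penalties and pointwise maxima have this form. Mollifying $\Phi$ verifies Assumption 4.1 with $r_-=0$, $r_+=r$, and $L=L_0+\Lambda L_1$.

Every $q$ is a subgradient of $f^i$ at some $y'$. Thus $q=\nabla\psi(y')$, where $\psi=c_0+\sum_j\lambda_jc_j$ and $\lambda\in\partial\Phi(c_1(y'),\dots,c_r(y'))$. The function $\psi$ is convex with an $L$-Lipschitz gradient, and $\psi(y)-\psi(y')\le f^i(y)-f^i(y')$. Therefore

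$$\|q-\nabla\psi(y)\|^2\le2L\big[\psi(y)-\psi(y')-q^{\mathsf T}(y-y')\big]\le2L\,\Gamma^i(y,q).$$

It follows that $\operatorname{span}\{\nabla c_j(x^i)\}_{j=1}^r$ satisfies (2.6) with $\beta=2L$.

In dual decomposition, the local function is instead the conjugate of such a function, and its flat directions rotate. The same inequality shows that $\operatorname{span}\{\nabla c_j(p^i)\}_{j=1}^r$ then satisfies (2.5) with $\alpha=4L$.

**Remark 4.2.** Rough geometric information also suffices. Suppose that an ellipsoid $\mathcal E$ centered at the origin satisfies $\mathcal E\subset C-C\subset\vartheta\mathcal E$. Its $2r$ longest axes then satisfy the estimate of Lemma 4.1 with an extra factor $\vartheta^2$. For convex bodies, the ellipsoid method provides such roundings with $\vartheta$ polynomial in the dimension [6]. The resulting $K$ depends on the subspace sizes, but still not on $m$.

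## 5 Sharpness

In this section $B^i=I$, and each variable has equal weights in the groups containing it. Thus $\omega=1$ and $P$ is diagonal.

### 5.1 Coarse spaces based on the Hessians at the iterates

**Proposition 5.1.** *For every $m\ge2$ there is a problem satisfying Assumptions 2.1 and 4.1, with $[\mu,L]=[1,4]$, $r_-=1$, and $r_+=0$, for which the following holds. Start Algorithm 2.1 at $x_0=0$, but span the local coarse spaces by the outlying eigenvectors of the local Hessians at the current and previous iterates. Then halving $f-f_{\inf}$ takes at least $m/2$ iterations.*

**Proof.** Let $\eta=[2(m+1)(m+2)]^{-1}$. Let $\psi(u)=u^2/2$ for $|u|\le\eta$, and $\psi(u)=\eta|u|-\eta^2/2$ otherwise. For scalar variables $\xi_1,\dots,\xi_{m+1}$, define

$$f^i=\tfrac12(\xi_i-\xi_{i+1})^2+\psi(\xi_i)+\psi(\xi_{i+1}).$$

Add $-\xi_1$ to $f^1$ and $\xi_{m+1}^2/2$ to $f^m$. The larger eigenvalue of each local Hessian lies in $[2,4]$, and at the origin both eigenvalues lie in $[1,4]$.

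A subspace whose variables have always been zero therefore supplies no coarse vector. By induction, $x_k$ is supported on the first $k$ variables, whatever the other subspaces supply. For $k\le m$, writing $\delta_i=\xi_i-\xi_{i+1}$, we obtain

$$f(x_k)\ge\sum_{i=1}^k(\delta_i^2/2-\delta_i)\ge-k/2.$$

On the other hand, the point $\xi_j=m+2-j$ shows that $f_{\inf}\le-(m+1)/2+\eta(m+1)(m+2)=-m/2$. Since $f(0)=0$, the claim follows. □

For this problem, $G_0=(m+1)/2$ and $t_0=4G_0$ are valid. Theorem 4.1 therefore halves the error in a number of iterations independent of $m$.

### 5.2 A lower bound on the number of iterations

For quadratic problems, spectral coarse spaces give a rate governed by $\sqrt{L/\mu}$. We now show that the extra factors in $\hat\kappa$ are a real cost of nonlinearity.

Call $i$ and $j$ adjacent if $X^i\cap X^j\ne\emptyset$. Let $\mathcal N_\rho(i)$ be the set of indices within graph distance $\rho$ of $i$.

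**Definition 5.1.** A *symmetric local method of radius $\rho\ge1$* generates subspaces $Y_k^i\subset\mathbb R^n$ and iterates

$$x_{k+1}\in x_0+\sum_{l\le k}\sum_{i=1}^mY_l^i,$$

subject to the following requirements.

1. The vectors of $Y_k^i$ are supported on $\bigcup_{j\in\mathcal N_\rho(i)}X^j$.
2. Let $Q$ be a signed permutation of the variables that preserves every $X^j$. If $Q$ leaves $f^j$, $B^j$, $D^j$, and $x_0^j,\dots,x_k^j$ unchanged for all $j\in\mathcal N_\rho(i)$, then $QY_k^i=Y_k^i$.

Local computation is unrestricted, and so is the choice of $x_{k+1}$ within the available span. On differentiable problems, Algorithm 2.1 with canonical coarse spaces is such a method, with $\rho=1$ and

$$Y_k^i=\operatorname{span}\{W^id_k^i\}+W^iV_\ell^i+PU^iZ_k^i.$$

The second requirement holds because the solution of (4.1) is unique.

Our hard problem is a chain, following Nesterov [13] and the distributed lower bounds in [1, 18]. Its links are the functions below, which are constructed in Appendix B.

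**Lemma 5.1.** *For all integers $r\ge0$ and $N\ge1$, there is a convex function $Q_r:\mathbb R^N\to\mathbb R$, invariant under signed permutations and with a Lipschitz gradient, that has the following properties.*

1. *Almost everywhere, $\nabla^2Q_r\succeq I$, and at most $r$ eigenvalues of $\nabla^2Q_r$ exceed $2$.*
2. *$Q_r(se_1)=\gamma_rs^2/2$ for all $s\in\mathbb R$, where $\gamma_r\ge1+r/5$.*

**Theorem 5.1.** *Let $L\ge4\mu>0$, $r_\pm\ge0$, $m\ge2$, and $N\ge1$. There is a differentiable problem with $m$ subspaces of dimension $2N$, satisfying Assumptions 2.1 and 4.1, for which the following holds. Every symmetric local method of radius $\rho$ that starts at $x_0=0$ and keeps $\dim Y_k^i<N$ satisfies*

$$\frac{f(x_k)-f_{\inf}}{f(x_0)-f_{\inf}}\ge\exp\Big(-\frac{320\,\rho k}{\sqrt{\hat\kappa}}\Big)\quad\text{for }1\le k\le\frac m{4\rho}.$$

**Proof.** The variables form blocks $y_1,\dots,y_{m+1}\in\mathbb R^N$, and $X^i$ consists of blocks $i$ and $i+1$. With $a=\lfloor r_-/2\rfloor$ and $b=r_+$, define

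$$f^i=2\mu\big[Q_a^*(y_i)+Q_a^*(y_{i+1})\big]+\frac L8Q_b(y_i-y_{i+1}),$$

and add $-e_1^{\mathsf T}y_1$ to $f^1$.

The function $Q_a^*$ is strongly convex. Its Hessian is at most $I$ and has at most $a$ eigenvalues below $1/2$. Hence the first term of $f^i$ has Hessian at most $2\mu I\preceq(L/2)I$, with at most $r_-$ eigenvalues below $\mu$. The Hessian of the second term is positive semidefinite, with at most $b$ eigenvalues above $L/2$. Both assumptions follow.

*Support of the iterates.* Suppose that all iterates so far vanish beyond block $j$, and let $i>\max\{j,1\}+\rho$. Then $Y_k^i$ is invariant under every signed permutation applied simultaneously to all blocks.

If $Y_k^i$ contained a nonzero vector, a sign change would isolate a nonzero part supported on one coordinate position of the blocks. Permuting that position would give $N$ independent vectors in $Y_k^i$. Thus $Y_k^i=\{0\}$.

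The remaining subspaces reach at most block $\max\{j,1\}+2\rho+1$. By induction, $x_k$ vanishes beyond block $4\rho k$.

*Reduction to a scalar chain.* By convexity and sign symmetry, setting all but the first coordinate of each block to zero does not increase $f$. On these first coordinates $\xi_1,\dots,\xi_{m+1}$, the objective is

$$\frac c2\sum_{i=1}^m\big[(\xi_i^2+\xi_{i+1}^2)\cosh\theta-2\xi_i\xi_{i+1}\big]-\xi_1,\qquad c=\frac{L\gamma_b}8,\quad\cosh\theta=1+\frac{16\mu}{L\gamma_a\gamma_b},$$

with $\theta>0$. Its minimizer is proportional to $\cosh((m+1-i)\theta)$, and its minimum is $-\coth(m\theta)/(2c\sinh\theta)$.

Under the restriction that $\xi_i=0$ for $i>j$, where $j\le m$, the minimizer is proportional to $\sinh((j+1-i)\theta)$ for $i\le j$. The restricted minimum is $-\tanh(j\theta)/(2c\sinh\theta)$. The relative error of any point supported on the first $j$ blocks is therefore at least

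$$1-\tanh(j\theta)\ge e^{-2j\theta}.$$

Finally, $\gamma_a\ge(r_-+1)/10$ and $\gamma_b\ge(r_++1)/5$. Hence $\theta^2\le2(\cosh\theta-1)\le1600/\hat\kappa$. Taking $j=4\rho k$ completes the proof. □

For fixed $\rho$, large $m$, and large $N$, the optimal number of iterations per digit of accuracy in this class is therefore of order $\sqrt{\hat\kappa}$, and Algorithm 2.1 attains it.

### 5.3 The logarithm in the dimension

Condition (2.6) can force the factor $\log m$ in Theorem 4.1. The proof is in Appendix C.

**Proposition 5.2.** *Let $L\ge4\mu>0$, $\beta,G>0$, and $r,m,K\ge1$. There is a function $f^i$ satisfying Assumption 4.1 with $r_-=0$ and $r_+=r$ such that every stiff coarse space $Z$ at $(0,0,G)$ has*

$$\dim Z\ge\frac{r\log(mK)}{4\log(6+192\beta/L)}.$$

## 6 Discussions and conclusions

For convex partially separable problems, counting the outlying eigenvalues of the local Hessians at each point is enough to obtain a scalable two-level method with a small coarse space. Compared with the linear theory, nonlinearity costs a factor $\sqrt{(r_-+1)(r_++1)}$ in the iteration count and a logarithm in the coarse dimension.

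The first cost is unavoidable within the class of Theorem 5.1. The second is shown to be necessary only for our condition (2.6), and a different framework might avoid it.

Three further questions remain open. The analysis assumes exact coarse minimization, and an inexact version would be useful in practice. We do not claim that (4.1) is tractable for an arbitrary convex function, so further explicit constructions like Example 4.1 are desirable. Finally, the certificates rely on convexity, and the nonconvex problems tested in [4] are not covered.

## Appendix

## A Proof of Lemma 4.1

The proof combines a maximal-volume argument, familiar from the theory of widths [16], with Stein's integration by parts [20].

We may assume that $C$ is compact. Otherwise, apply the result to the closures of $C\cap\{\|y\|\le R\}$, and let $R\to\infty$ along a sequence for which the orthogonal projectors converge.

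Put $k=2r+1$. If $C-C$ spans a space of dimension less than $k$, take that space as $V$. Otherwise, choose $v_1,\dots,v_k\in C-C$ spanning a parallelepiped of maximal volume. Let $\delta_j$ be the distance from $v_j$ to the span of the other vectors, and let $\delta=\min_j\delta_j$. Define $V$ by omitting a vector that attains this minimum. By maximality, $\operatorname{dist}(v,V)\le\delta$ for all $v\in C-C$. It remains to bound $\delta$.

*A linear inequality for the Hessian.* Let $E=\operatorname{span}\{v_j\}$, and let $v_j^*\in E$ be the dual basis, so that $\|v_j^*\|=1/\delta_j\le1/\delta$. Let $H\succeq0$ have at most $r$ eigenvalues below $\mu$. Its compression to $E$ has the same property. It therefore dominates $\mu\Pi$ for an orthogonal projector $\Pi$ on $E$ of rank at least $r+1$. We have

$$r+1\le\operatorname{tr}\Pi=\sum_j[v_j^*]^{\mathsf T}\Pi v_j\le\frac1\delta\sum_j\|\Pi v_j\|.$$

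For any positive weights $w_j$, Cauchy–Schwarz now gives

$$\sum_jw_j\,v_j^{\mathsf T}Hv_j\ge\mu\sum_jw_j\|\Pi v_j\|^2\ge\frac{\mu(r+1)^2\delta^2}{\sum_jw_j^{-1}}. \tag{A.1}$$

The inequality between the two ends of (A.1) is linear in $H$ and does not involve the eigenvectors. It therefore holds everywhere for the Hessian of any mollification $\psi$ of a regular function approximating $\varphi$.

*Integration.* Write $v_j=y_j-y_j'$ with $y_j,y_j'\in C$, and let $c$ be the average of these $2k$ points. By convexity,

$$c+\frac1{2k}\sum_ju_jv_j\in C\quad\text{for all }u\in[-1,1]^k. \tag{A.2}$$

Let $u_1,\dots,u_k$ be independent random variables with density $\frac34(1-u^2)$ on $[-1,1]$, and put $w(u)=(1-u^2)/4$. Integration by parts gives $\mathbb E[u_jh(u_j)]=\mathbb E[w(u_j)h'(u_j)]$ for smooth $h$. Also, $\mathbb E[1/w(u_j)]=6$.

Set $z_a=c+a\sum_ju_jv_j$. By (A.1) and Jensen's inequality, for $a\ge0$,

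$$\frac{\mathrm d}{\mathrm da}\mathbb E\,\psi(z_a)=a\,\mathbb E\sum_jw(u_j)\,v_j^{\mathsf T}\nabla^2\psi(z_a)v_j\ge\frac{a\mu(r+1)^2\delta^2}{6k}.$$

Integrate from $0$ to $1/(2k)$. Then pass from $\psi$ to $\varphi$ by locally uniform convergence. Using (A.2) and $k\le2(r+1)$, we obtain

$$s\ge\mathbb E\,\varphi(z_{1/(2k)})-\varphi(c)\ge\frac{\mu(r+1)^2\delta^2}{48k^3}\ge\frac{\mu\delta^2}{384(r+1)}.\qquad\square$$

## B Proof of Lemma 5.1

Take $Q_0(u)=\|u\|^2/2$. For $r\ge1$, take $Q_r=Q_0+\chi$, where $\chi(u)=\min_{\lambda\ge0}J(u,\lambda)$ and

$$J(u,\lambda)=\frac12\Big[r\lambda^2+\sum_j(|u_j|-\lambda)_+^2+r\sum_j(|u_j|-2\lambda)_+^2\Big].$$

Since $J$ is jointly convex, $\chi$ is convex. It is also homogeneous of degree two and invariant under signed permutations. At each $u$, with minimizer $\lambda$, the function $J(\cdot,\lambda)$ touches $\chi$ from above and has a $(1+r)$-Lipschitz gradient. Hence $\chi$ has a $(1+r)$-Lipschitz gradient.

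If $u\ne0$, then $\lambda>0$, and stationarity in $\lambda$ gives

$$r\lambda\ge\sum_j(|u_j|-\lambda)_+\ge\lambda\,|I|,\qquad I=\{j:|u_j|\ge2\lambda\}.$$

Thus $|I|\le r$. In a direction $v$ that vanishes on $I$, the small second difference quotients of $J(\cdot,\lambda)$ at $u$ are at most $\|v\|^2$. The same then holds for $\chi$. Wherever $\nabla^2\chi(u)$ exists with $u\ne0$, it therefore has at most $r$ eigenvalues above $1$.

Finally, $\chi(e_1)\ge\frac r2\min_{\lambda\ge0}[\lambda^2+(1-2\lambda)_+^2]=r/10$, which gives $\gamma_r\ge1+r/5$. □

## C Proof of Proposition 5.2

Let $A=6+192\beta/L$, and let $J$ be the largest integer with $A^{2(J-1)}\le mK$. Define $d_j=A^{j-1}d_1>0$, where $16\beta d_1^2=G/(mK)$. Put $b_j=16\beta d_j$ and $\rho_j=2b_j/L$, so that $d_{j+1}=6(d_j+\rho_j)$. On $\mathbb R^J$, set

$$c_j(y)=b_j\Big(\frac{y_j}2+\sqrt{\|y\|^2+\rho_j^2}-\rho_j-d_j\Big),\qquad\varphi(y)=\frac\mu2\|y\|^2+\sum_{j=1}^Jc_j(y)_+.$$

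We have $c_j<0$ when $\|y\|<2d_j/3$, and $c_j>0$ when $\|y\|>d_{j+1}/3$. For small $\eta>0$, the sets $\{0\le c_j\le\eta\}$ are therefore disjoint.

Replace $(\cdot)_+$ by the convex $C^1$ function that vanishes on $(-\infty,0]$, is quadratic on $[0,\eta]$, and has slope $1$ beyond. The Hessian of the smoothed $\varphi$ is almost everywhere at least $\mu I$. Apart from one term of rank one, it is at most $\mu I+\sum_{j:\,c_j(y)\ge0}\nabla^2c_j(y)$.

Let $l$ be the largest index in this sum, if there is one. When $l>1$, we have $\|y\|\ge2d_l/3\ge4\rho_{l-1}$. Since $A\ge6$, the norm of the sum is at most

$$\sum_{j\le l}\frac{b_j}{\sqrt{\|y\|^2+\rho_j^2}}\le\frac L2\Big(1+\frac14\cdot\frac65\Big)\le L-\mu.$$

Thus $\varphi$ satisfies Assumption 4.1 with $r_-=0$ and $r_+=1$. Let $f^i$ be the sum of $r$ copies of $\varphi$ in separate variables. Its value and gradient vanish at the origin.

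In any copy, the vector $q=\nabla c_j(0)=b_je_j/2$ satisfies

$$\Gamma^i(0,q)\le-c_j(0)=b_jd_j,\qquad G/(mK)\le b_jd_j\le G.$$

Condition (2.6) gives $\frac14b_j^2\operatorname{dist}(e_j,Z)^2\le2\beta b_jd_j=b_j^2/8$. Each of the $rJ$ diagonal entries of the orthogonal projector onto $Z$ is therefore at least $1/2$. Hence $\dim Z\ge rJ/2\ge r\log(mK)/(4\log A)$. □

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*, 2015.

[2] N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *arXiv:2402.04843*, 2024.

[3] J. Galvis and Y. Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. *Multiscale Model. Simul.*, 8:1461–1483, 2010.

[4] S. Gratton, L. N. Vicente, and Z. Zhang. Optimization by space transformation and decomposition. Preprint, 2019.

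[5] A. Griewank and Ph. L. Toint. On the unconstrained optimization of partially separable functions. In *Nonlinear Optimization 1981*. Academic Press, London, 1982.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[7] R. Haferssas, P. Jolivet, and F. Nataf. An additive Schwarz method type theory for Lions's algorithm and a symmetrized optimized restricted additive Schwarz method. *SIAM J. Sci. Comput.*, 39:A1345–A1365, 2017.

[8] A. Heinlein, A. Klawonn, and M. Lanser. Adaptive nonlinear domain decomposition methods with an application to the $p$-Laplacian. *SIAM J. Sci. Comput.*, 45:S152–S172, 2023.

[9] A. Klawonn, M. Lanser, and J. Weber-Hamacher. Learning adaptive coarse spaces using transferable neural network models for linear and nonlinear overlapping domain decomposition methods. *arXiv:2607.06261*, 2026.

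[10] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. *arXiv:2312.03218*, 2023.

[11] G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical Report CCIT 559, Technion, 2005.

[12] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] J. Park. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.*, 58:1495–1530, 2020.

[15] J. Park. Accelerated additive Schwarz methods for convex optimization with adaptive restart. *J. Sci. Comput.*, 89:58, 2021.

[16] A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, Berlin, 1985.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

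[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[19] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.*, 126:741–770, 2014.

[20] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward, 1986.

[21] X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comp.*, 71:105–124, 2002.

[22] Nonlinear multiscale spectral generalized finite element method with applications to aerospace composites. *arXiv:2612.18741*, 2026.
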